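\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Optimal Linear Convergence under Inequality Constraints: The Cost of Finding the Active Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the first-order complexity of smooth convex optimization with many inequality constraints, under quadratic gradient growth and linear independence of the active constraint gradients. The known rate of the augmented primal-dual gradient algorithm (Aug-PDG) deteriorates as the slack $\Delta$ of the inactive constraints shrinks. It is shown that every first-order method, deterministic or randomized, slows down in this situation. With $m$ constraints and multipliers bounded by $\Lambda$, finding the active set takes on the order of $\sqrt{\Lambda/\Delta}\,\log m$ oracle calls, even for a projection onto a polyhedron whose active constraints are well conditioned. An accelerated and restarted Aug-PDG attains this bound for nonlinear constraints without knowing $\Delta$, and its remaining cost is that of an optimal method for equality constraints. For large $m$ and high accuracy, the upper and lower bounds agree in all parameters up to an absolute constant.
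\end{abstract}

\section{Introduction}
The subject of this paper is the convex program
\begin{align}\label{prob}
\min_{x\in\R^n}~f(x)\quad\text{s.t.}\quad g(x)\leq0,
\end{align}
where $f$ and the components of $g=(g_1,\ldots,g_m)^\top$ are convex and continuously differentiable. Let $J(x)$ be the Jacobian of $g$. Gradient descent-ascent on the augmented Lagrangian of (\ref{prob}) gives Aug-PDG:
\begin{align}\label{augpdg}
y_k=[\lambda_k+\rho g(x_k)]_+,\quad
x_{k+1}=x_k-\alpha\big(\nabla f(x_k)+J(x_k)^\top y_k\big),\quad
\lambda_{k+1}=\lambda_k+\tfrac{\alpha}{\rho}(y_k-\lambda_k).
\end{align}

For strongly convex $f$ and affine constraints of full row rank, the continuous-time version of (\ref{augpdg}) is globally exponentially stable \cite{qu}. Tang, Qu and Li \cite{tang} allowed nonlinear constraints and required linear independence only of the gradients active at the solution (LICQ). Meng and Li \cite{meng} treated the iteration (\ref{augpdg}) in the same setting. Both results are semi-global. If $\Delta$ is the least slack of an inactive constraint and $d_0$ is the initial distance to the solution, the guarantee in \cite{meng} needs at least on the order of $(d_0/\Delta)^2\log(1/\varepsilon)$ iterations for accuracy $\varepsilon$. That paper observes a slow phase followed by a fast one, and it asks for a method with a global linear rate. Obstructions to a global rate are known for particular dynamics \cite{tang,ozaslan,liu}, but they do not apply to other methods.

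Two phases also appear in the literature on active-set identification \cite{liang,nutini} and on primal-dual methods for linear programming \cite{luyang,xiong}. These works bound the first phase from above for specific algorithms. Linear rates of restarted methods for nonlinear constraints have been derived from a primal-dual growth condition \cite{aybat}. As for lower bounds, those of \cite{ouyang} rely on ill-conditioned active constraints, and the linear-rate bound of \cite{zhanglan} relies on the curvature of the Lagrangian. The optimal linear rate for affine equality constraints was found in \cite{salim}. None of these results rules out a method that is fast whenever the objective and the active constraints are well conditioned, whatever the inactive constraints may be.

This paper rules out such a method and finds the exact cost. Let $Q$ and $\chi$ be the condition numbers of the Lagrangian and of the active constraints, and let $\Gamma$ be the normalized ratio of the multiplier bound to the slack; see (\ref{numbers}). For large $m$ and small $\varepsilon$, the number of oracle calls that is necessary and sufficient is
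\begin{align}\label{main}
\Theta\Big(\chi\sqrt{\Gamma}\,\log\min\{m,1/\varepsilon\}+\chi\sqrt{Q}\,\log(1/\varepsilon)\Big).
\end{align}
The second term is the rate of \cite{salim}. The first term is the cost of not knowing the active set, and to our knowledge it has not previously been bounded from below. The difficulty is that a hard instance must become easy once its active set is disclosed. We therefore encode the active set in a sequence of sign vectors, linked by orthogonal matrices, and prove that they can only be uncovered one after another.

Section \ref{sec2} describes the oracle model and the algorithm. Section \ref{sec3} states and proves the two bounds. An example is worked out in Section \ref{sec4}, and Section \ref{sec5} concludes.

{\em Notations.} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. $\Pi_S$ is the projection onto a closed convex set $S$, and ${\bf 1}_n$ is the all-ones vector. The operations $[\cdot]_+$ and $|\cdot|$ act entrywise. A subscript $\I$ selects the entries or rows indexed by $\I$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

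\section{Preliminaries}\label{sec2}
Write $z=(x,\lambda)$ and $\LL(x,\lambda):=f(x)+\lambda^\top g(x)$.

\begin{definition}
An {\em oracle call} at $(x,p,y)\in\R^n\times\R^n\times\R^m$ returns $f(x)$, $\nabla f(x)$, $g(x)$, $J(x)p$ and $J(x)^\top y$. A {\em first-order method} is any measurable, possibly randomized, procedure that accesses $f$ and $g$ only through such calls. Its other computations are unrestricted.
\end{definition}

The algorithm studied below takes as input constants $\mu,L,B>0$, a closed convex set $Y$ of multipliers, and a point $z^0\in\R^n\times Y$. Set
\begin{align*}
\beta:=\frac{\mu}{(128B)^2},\quad \tau_t:=2L+2\beta B^2(t+1)^2,\quad A_t:=\frac{t(t+1)}2,\quad
\|z\|_{[t]}^2:=\frac{\tau_t\|x\|^2+\|\lambda\|^2/\beta}{2A_t}.
\end{align*}
An {\em epoch} started at $z_0=(x_0,\lambda_0)$ sets $\bar x_0=x_0$ and computes, for $t=1,2,\ldots$,
\begin{subequations}\label{alg}
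\begin{align}
c_t&=(A_{t-1}\bar x_{t-1}+tx_{t-1})/A_t,\qquad \ell_t(x):=g(c_t)+J(c_t)(x-c_t),\\
y_t&=\Pi_Y\big(\lambda_{t-1}+\beta t\,\ell_t(x_{t-1})\big),\label{algy}\\
x_t&=x_0-\frac1{\tau_t}\sum_{s=1}^ts\big(\nabla f(c_s)+J(c_s)^\top y_s\big),\\
\lambda_t&=\Pi_Y\big(\lambda_{t-1}+\beta t\,\ell_t(x_t)\big),\label{algl}\\
\bar z_t&=(\bar x_t,\bar y_t)=\frac1{A_t}\sum_{s=1}^ts\,(x_s,y_s).
\end{align}
\end{subequations}
Each iteration uses three calls. The vector $y_t$ is the augmented multiplier of (\ref{augpdg}) for the linearized constraints, with penalty $\beta t$.

Epoch $j$ starts at $z^{j-1}$, runs for $N_j$ iterations and returns $z^j:=\bar z_{N_j}$. Take $N_1:=1$ and $e_j:=2^{1-j}\|z^1-z^0\|_{[1]}$. If $e_1=0$, stop. Otherwise, for $j\geq2$, let $N_j$ be the first $t$ with
\begin{align}\label{restart}
\|\bar z_t-z^{j-1}\|_{[t]}\leq t\,e_j.
\end{align}

Scheme (\ref{alg}) combines accelerated dual averaging \cite{nesterov05} with an extragradient step \cite{korpelevich}, in the spirit of \cite{chen}. Linearizing the constraints at $c_t$ follows \cite{zhanglan}. Restarting under a growth condition is classical \cite{necoara}, and the analysis of (\ref{restart}) uses the concavity argument behind the normalized duality gap of \cite{applegate}.

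Two elementary lemmas will serve the lower bound. The first is standard; for (ii), see \cite{hsu}.

\begin{lemma}\label{lemprob}
(i) Let $\zeta$ be a coordinate of a uniform unit vector in $\R^d$, $d\geq3$. Then $\PP(1-\zeta^2\leq a)\leq a^{(d-1)/2}$ for $a\geq0$, and $\PP(1-\zeta^2\leq a)\geq a^{(d-1)/2}/d$ for $a\in[0,1]$.

(ii) Let $\xi$ be uniform on $\{\pm1\}^d$, and let $0\preceq S\preceq(1-a)I$ have rank at most $r$, where $0<a<1$. Then $\E\exp(\xi^\top S\xi/2)\leq a^{-r/2}$.
\end{lemma}

{\em Proof.} The variable $1-\zeta^2$ has the Beta$(\frac{d-1}2,\frac12)$ law. For $a\leq1$, the probability in (i) is therefore $a^{(d-1)/2}F(a)/F(1)$, where $F(a)=\int_0^1s^{(d-3)/2}(1-as)^{-1/2}ds$. Now use $\frac2{d-1}\leq F(a)\leq F(1)\leq2$. For (ii), let $w$ be an independent standard Gaussian vector. Since $\cosh s\leq e^{s^2/2}$,
\[
\E e^{\xi^\top S\xi/2}=\E e^{\xi^\top S^{1/2}w}\leq\E e^{w^\top Sw/2}=\det(I-S)^{-1/2}\leq a^{-r/2}.
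\]
\done

\begin{lemma}\label{lemsplit}
Let $g$ be affine with Jacobian $A$, let $(x^*,\lambda^*)$ be a KKT point of (\ref{prob}), and let $k_1,\ldots,k_m$ be positive integers. Let $E$ be block diagonal with the columns ${\bf 1}_{k_i^2}/k_i$ as blocks. Then $((x^*,0),E\lambda^*)$ is a KKT point of
\[
\min_{x,x'}~f(x)+\tfrac12\|x'\|^2\quad\text{s.t.}\quad Eg(x)+(I-EE^\top)x'\leq0.
\]
Thus constraint $i$ is split into $k_i^2$ constraints, with multiplier and slack divided by $k_i$. The Gram matrices of all constraint gradients and of the active ones keep their eigenvalues, and gain only the eigenvalue $1$.
\end{lemma}

{\em Proof.} The KKT conditions follow from $E^\top E=I$. The new Gram matrix is $EAA^\top E^\top+(I-EE^\top)$. The same formula holds after deleting the inactive blocks. \done

\section{Main Results}\label{sec3}
\subsection{Complexity Results}
The assumptions are those of \cite{meng} in quantitative form, together with a bound on the multiplier.

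\begin{assumption}\label{as1}
Problem (\ref{prob}) has a solution $x^*$ with active set $\I:=\{i\mid g_i(x^*)=0\}$. With $J:=J(x^*)$, one has $J_\I J_\I^\top\succeq\kappa I$, and $g_i(x^*)\leq-\Delta$ for $i\notin\I$, where $\kappa,\Delta>0$.
\end{assumption}

In particular, there is a unique multiplier $\lambda^*$. Put $z^*:=(x^*,\lambda^*)$.

\begin{assumption}\label{as2}
$(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)\geq\mu\|x-x^*\|^2$ for all $x\in\R^n$.
\end{assumption}

\begin{assumption}\label{as3}
$\|J(x)\|\leq B$ for all $x$, and $\lambda^*\in Y\subseteq[0,\Lambda]^m$. For every $\lambda\in Y$, the gradient of $\LL(\cdot,\lambda)$ is $L$-Lipschitz.
\end{assumption}

Define
\begin{align}\label{numbers}
Q:=\frac L\mu,\qquad\chi:=\frac B{\sqrt\kappa},\qquad\Gamma:=\frac{B^2\Lambda}{\mu\Delta},\qquad\nu:=\frac{{\rm diam}\,Y}{\Lambda}\leq\sqrt m.
\end{align}
Since the constants are only bounds, we may and do assume $Q,\chi,\Gamma\geq1$. Distance is measured by
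\[
d(z)^2:=\|x-x^*\|^2+(B/\mu)^2\|\lambda-\lambda^*\|^2,\qquad d_0:=d(z^0).
\]
The numbers (\ref{numbers}) and the ratio $d(z)/d_0$ do not change when $x$, $f$ or $g$ is rescaled.

\begin{theorem}\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold and let $0<\varepsilon\leq1/(2\chi Q\Gamma)$. After
\begin{align}\label{upper}
O\Big(\chi\sqrt\Gamma\,\log\min\{2+\nu,1/\varepsilon\}+\chi\sqrt Q\,\log(1/\varepsilon)\Big)
\end{align}
oracle calls, the latest restart point of (\ref{alg})--(\ref{restart}) and all later ones satisfy $d(z^j)\leq\varepsilon d_0$. The algorithm does not use $\kappa$, $\Delta$, $d_0$ or $\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ with the following property. Fix $\mu,L,B,\kappa,\Lambda,\Delta$ with $\chi\geq6$ and $\Gamma\geq72$, and let $Y=[0,\Lambda]^m$ and $z^0=0$. Consider any first-order method, which may know all these data.
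\begin{itemize}
\item[(i)] Suppose that $m\geq(\chi\Gamma)^C$ and that the method makes at most $c\chi\sqrt\Gamma\log m$ calls. Then, on some problem, it outputs $\I$ with probability at most $1/4$. In this problem $\nabla^2f=\mu I$, and $\lambda_i^*\geq\Lambda/8$ for all $i\in\I$.
\item[(ii)] Suppose that $0<\varepsilon\leq(\chi Q\Gamma)^{-C}$, that $m\geq(\chi Q\Gamma\log(1/\varepsilon))^C$, and that the method makes at most
\[
c\Big(\chi\sqrt\Gamma\,\log\min\{m,1/\varepsilon\}+\chi\sqrt Q\,\log(1/\varepsilon)\Big)
\]
calls. Then, on some problem, its output $\hat x$ satisfies $\|\hat x-x^*\|\leq\varepsilon d_0$ with probability at most $1/4$.
\end{itemize}
In both parts, the problem satisfies Assumptions \ref{as1}--\ref{as3} and has $m$ affine constraints and a $\mu$-strongly convex quadratic objective.
\end{theorem}

Together, the two theorems give (\ref{main}). Their proofs occupy the next two subsections.

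\begin{remark}
In the setting of \cite{meng}, $f$ is $l$-smooth, and $L_g$ and $B_g$ bound the curvatures and gradients of the constraints. Given $h\geq\|\lambda^*\|$, one may take $Y=\{\lambda\geq0\mid\|\lambda\|\leq h\}$, $\Lambda=h$, $B=B_g$ and $L=l+L_gh$. Then $\nu\leq2$, and the slack contributes a one-time cost proportional to $\sqrt{h/\Delta}$. In \cite{meng}, a factor $\Delta^{-2}$ multiplies $\log(1/\varepsilon)$.
\end{remark}

\begin{remark}
If $\I$ were known, one could delete the inactive constraints and take $\Gamma=1$ in Theorem \ref{thm1}. For $\chi=6$, the problems of Theorem \ref{thm2}(i) would then be solved in $O(\log(1/\varepsilon))$ calls. Their difficulty is thus caused entirely by the inactive constraints.
\end{remark}

\begin{remark}\label{remglobal}
Suppose that a method guarantees $\|x_k-x^*\|\leq c'(1-\gamma)^kd_0$ after $k$ calls, with $c'$ and $\gamma$ independent of $n$ and $m$. Taking $m\geq1/\varepsilon$ and $\varepsilon\to0$ in Theorem \ref{thm2}(ii) gives
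\[
\gamma=O\Big(\frac1{\chi(\sqrt Q+\sqrt\Gamma)}\Big),
\]
and Theorem \ref{thm1} attains this order. Letting $\Lambda\to\infty$ shows that no first-order method has a global linear rate determined by $\mu,L,B,\kappa,\Delta$ alone, even for affine constraints. In this uniform sense, the question in \cite{meng} has a negative answer. Once $Y$ is fixed, the rate in Theorem \ref{thm1} is the same for every $z^0\in\R^n\times Y$.
\end{remark}

\subsection{Proof of Theorem \ref{thm1}}
For $z=(x,\lambda)\in\R^n\times Y$, define the gap $\mathcal G_z(x',\lambda'):=\LL(x,\lambda')-\LL(x',\lambda)$. It is concave in $(x',\lambda')$, with $\mathcal G_z(z)=0$ and $\mathcal G_z(z^*)\geq0$.

\begin{lemma}\label{lemepoch}
In an epoch started at $z_0$, for all $N\geq1$ and $z\in\R^n\times Y$,
\[
\mathcal G_{\bar z_N}(z)\leq\|z-z_0\|_{[N]}^2,\qquad\|\bar z_N-z_0\|_{[N]}\leq4\|z_0-z^*\|_{[N]}.
\]
\end{lemma}

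{\em Proof.} Let $M_t$ be the linearization of $\LL(\cdot,y_t)$ at $c_t$, and let $D_t:=\|x_t-x_{t-1}\|$. Note that $\bar x_t-c_t=t(x_t-x_{t-1})/A_t$ and $t^2\leq2A_t$. Smoothness and convexity of $\LL(\cdot,\lambda)$ give
\begin{align}\label{e1}
A_t\LL(\bar x_t,\lambda)\leq A_{t-1}\LL(\bar x_{t-1},\lambda)+tM_t(x_t)+t(\lambda-y_t)^\top\ell_t(x_t)+LD_t^2.
\end{align}
The projections (\ref{algl}) and (\ref{algy}) satisfy
\begin{align*}
2\beta t(\lambda-\lambda_t)^\top\ell_t(x_t)&\leq\|\lambda-\lambda_{t-1}\|^2-\|\lambda-\lambda_t\|^2-\|\lambda_t-\lambda_{t-1}\|^2,\\
2\beta t(\lambda_t-y_t)^\top\ell_t(x_{t-1})&\leq\|\lambda_t-\lambda_{t-1}\|^2-\|\lambda_t-y_t\|^2.
\end{align*}
Add these, and use $\|\ell_t(x_t)-\ell_t(x_{t-1})\|\leq BD_t$ with Young's inequality:
\begin{align}\label{e2}
t(\lambda-y_t)^\top\ell_t(x_t)\leq\frac{\|\lambda-\lambda_{t-1}\|^2-\|\lambda-\lambda_t\|^2}{2\beta}-\frac{\|\lambda_t-y_t\|^2}{4\beta}+\beta B^2t^2D_t^2.
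\end{align}
The point $x_t$ minimizes $\psi_t(x):=\sum_{s\leq t}sM_s(x)+\frac{\tau_t}2\|x-x_0\|^2$. As $\tau_t\geq\tau_{t-1}=2L+2\beta B^2t^2$,
\begin{align}\label{e3}
\psi_t(x_t)\geq\psi_{t-1}(x_{t-1})+tM_t(x_t)+(L+\beta B^2t^2)D_t^2.
\end{align}
Moreover, $\psi_N(x_N)=\psi_N(x)-\frac{\tau_N}2\|x-x_N\|^2$ and $\sum_{s\leq N}sM_s(x)\leq A_N\LL(x,\bar y_N)$. Summing (\ref{e1})--(\ref{e3}) over $t$ therefore yields
\begin{align*}
2A_N\mathcal G_{\bar z_N}(z)+\tau_N\|x-x_N\|^2+\frac{\|\lambda-\lambda_N\|^2}\beta+\frac{\|\lambda_N-y_N\|^2}{2\beta}
\leq\tau_N\|x-x_0\|^2+\frac{\|\lambda-\lambda_0\|^2}\beta.
\end{align*}
This proves the first claim.

Now take $z=z^*$, and let $R^2$ be the right-hand side. The same inequality at a time $t\leq N$ gives $\sqrt{\tau_t}\|x_t-x^*\|\leq R$ and $\|y_t-\lambda^*\|\leq\sqrt{3\beta}R$. Since $\sqrt{\tau_N/\tau_t}\leq(N+1)/(t+1)$, averaging gives $\sqrt{\tau_N}\|\bar x_N-x^*\|\leq2R$. Hence $\|\bar z_N-z^*\|_{[N]}\leq\sqrt7\|z_0-z^*\|_{[N]}$, and the second claim follows. \done

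The next lemma is the only place where LICQ and the slack are used. For $z\in\R^n\times Y$, define $\phi=\phi(z)\geq0$, $\Psi=\Psi(z)$ and $z^\dagger=(x^\dagger,\lambda^*)$ by
\begin{align*}
\phi^2&:=\frac\mu2\|x-x^*\|^2+\Delta\|\lambda_{\I^c}\|_1+\frac1{2L}\|J^\top(\lambda-\lambda^*)\|^2,\qquad x^\dagger:=x^*-\frac1LJ^\top(\lambda-\lambda^*),\\
\Psi&:=2\chi\sqrt Q\,\phi+2\chi\sqrt\Gamma\min\{\phi^2/\phi_*,\ \phi,\ \nu\phi_*\},\qquad\phi_*:=\sqrt{\Lambda\Delta}.
\end{align*}

\begin{lemma}\label{lemgrowth}
One has $\phi^2\leq\mathcal G_z(z^\dagger)$ and $B\|\lambda-\lambda^*\|\leq\sqrt\mu\,\Psi$. Moreover, for all $t\geq1$,
\[
\max\big\{\|z-z^*\|_{[t]},\ \|z-z^\dagger\|_{[t]}\big\}\leq\phi/32+256\Psi/t.
\]
\end{lemma}

{\em Proof.} Integrate Assumption \ref{as2} along a segment, and use the convexity of $g$ and the KKT conditions. This gives $\LL(x,\lambda^*)\geq f(x^*)+\frac\mu2\|x-x^*\|^2$. Since $\nabla_x\LL(x^*,\lambda)=J^\top(\lambda-\lambda^*)$, smoothness gives
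\[
\LL(x^\dagger,\lambda)\leq f(x^*)+\lambda^\top g(x^*)-\frac1{2L}\|J^\top(\lambda-\lambda^*)\|^2.
\]
As $\lambda^\top g(x^*)\leq-\Delta\|\lambda_{\I^c}\|_1$, the first claim follows.

Next, $\lambda^*_{\I^c}=0$, so Assumption \ref{as1} implies $\sqrt\kappa\|\lambda_\I-\lambda_\I^*\|\leq\sqrt{2L}\,\phi+B\|\lambda_{\I^c}\|$. Thus
\[
\|\lambda-\lambda^*\|\leq\sqrt{2L/\kappa}\,\phi+2\chi\|\lambda_{\I^c}\|.
\]
The norm $\|\lambda_{\I^c}\|$ is at most each of $\|\lambda_{\I^c}\|_1$, $(\Lambda\|\lambda_{\I^c}\|_1)^{1/2}$ and $\nu\Lambda$. Together with $\|\lambda_{\I^c}\|_1\leq\phi^2/\Delta$, this gives the second claim.

Finally, $\sqrt\mu\|x-x^*\|$ and $\sqrt\mu\|x-x^\dagger\|$ are at most $2\phi$, and for any $(x',\lambda')$,
\[
\|(x',\lambda')\|_{[t]}\leq\Big(\frac1{64}+\frac{\sqrt{2Q}}t\Big)\sqrt\mu\|x'\|+\frac{128B}{t\sqrt\mu}\|\lambda'\|.
\]
The last claim follows because $2\sqrt Q\,\phi\leq\Psi$. \done

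Write $\phi_j,\Psi_j$ for the values at $z^j$. Fix $j\geq1$, let $z^\dagger$ correspond to $z^j$, and put $r:=\|z^j-z^{j-1}\|_{[N_j]}$ and $r':=\|z^j-z^\dagger\|_{[N_j]}$. For $0<s\leq1$, concavity and Lemmas \ref{lemepoch} and \ref{lemgrowth} give
\[
s\phi_j^2\leq\mathcal G_{z^j}\big(z^j+s(z^\dagger-z^j)\big)\leq(r+sr')^2.
\]
Optimizing over $s$ shows that $\phi_j^2\leq4r\max\{r,r'\}$. In particular, $e_1=0$ implies $z^1=z^*$, so assume $e_1>0$. Bounding $r'$ by Lemma \ref{lemgrowth} gives $\phi_j\leq2r+32\sqrt{r\Psi_j/N_j}$. Define $q_j:=\phi_j/e_j$ and $s_j:=\sqrt{\Psi_j/e_j}$. Since $r\leq N_je_j$,
\begin{align}\label{rec1}
q_j\leq2N_j+32s_j.
\end{align}

During epoch $j+1$, the same lemmas give $\|\bar z_t-z^j\|_{[t]}\leq e_j(q_j/8+1024s_j^2/t)$. This is at most $te_{j+1}=te_j/2$ once $t\geq q_j/4+46s_j$. Hence
\begin{align}\label{rec2}
N_{j+1}\leq1+q_j/4+46s_j.
\end{align}
Summing (\ref{rec1}) and (\ref{rec2}), and recalling that $N_1=1$, one obtains
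\begin{align}\label{sum}
S_k:=\sum_{j=1}^k(N_j+q_j)\leq6k+356\sum_{j=1}^ks_j.
\end{align}

It remains to bound $s_j$. With $H:=2\chi\sqrt\Gamma$ and $e_*:=\phi_*/H$,
\[
s_j^2=2\chi\sqrt Q\,q_j+\min\big\{q_j^2e_j/e_*,\ Hq_j,\ H^2\nu e_*/e_j\big\}.
\]
Let $\delta:=2^{-11}$. Put $\omega_j:=0$ if $e_j\leq\delta^2e_*$, and $\omega_j:=\min\{1,\sqrt{\nu e_*/e_j}\}$ otherwise. Use the first entry of the minimum in the former case and the other two in the latter. Young's inequality then gives
\[
s_j\leq2\delta q_j+(\chi\sqrt Q+H\omega_j)/\delta.
\]
Since $e_j$ is halved at each epoch, $\sum_j\omega_j=O(\log(2+\nu))$. Substituting into (\ref{sum}) and using $712\delta<1/2$ yields
\begin{align}\label{Sk}
S_k=O\big(k\chi\sqrt Q+\chi\sqrt\Gamma\min\{k,\log(2+\nu)\}\big).
\end{align}

Now $\phi_k\leq S_k2^{1-k}e_1$, and $e_1=O(\sqrt L\,d_0)$ by Lemma \ref{lemepoch}. By Lemma \ref{lemgrowth}, $\sqrt\mu\,d(z^k)\leq2\phi_k+\Psi_k$. Therefore $d(z^k)=O(k2^{-k}(\chi Q\Gamma)^2d_0)$. This is at most $\varepsilon d_0$ for all $k\geq k_0$, where $k_0=O(\log(1/\varepsilon))$. The first $k_0$ epochs use at most $3S_{k_0}$ calls, so (\ref{Sk}) gives (\ref{upper}). \done

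\subsection{Proof of Theorem \ref{thm2}}
The auxiliary symbols of the previous subsection are not used again. The argument starts with a query game.

Let $T$ be a large integer, $P:=T^6$ and $\omega:=e^{-3T}$. Under the law $\PP_0$, the vectors $u_0,\ldots,u_T$ are uniform on $\{\pm P^{-1/2}\}^P$, the matrices $O_1,\ldots,O_T$ are Haar distributed on the orthogonal group of $\R^P$, and all are independent. Let $\PP$ be $\PP_0$ conditioned on all the events
\[
\mathcal A_i:=\{u_i^\top O_iu_{i-1}\geq1-\omega\},\qquad i=1,\ldots,T.
\]
Under $\PP$, one has $\|O_iu_{i-1}-u_i\|\leq\sqrt{2\omega}$.

A player is told $u_0$. In each {\em round}, the player submits vectors $w_1,\ldots,w_T$ and chooses to receive either all $O_iw_i$ (a forward round) or all $O_i^\top w_i$ (a backward round). Following the links one at a time finds $u_T$ in $T$ rounds. The next lemma shows that this cannot be improved. Its proof bounds a truncated likelihood ratio, a device used for eigenvector problems in \cite{simchowitz}.

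\begin{lemma}\label{lemhide}
For all sufficiently large $T$, the output $v$ of any randomized player after $T-1$ rounds satisfies $\PP(|v^\top u_T|>\|v\|/2)\leq1/4$.
\end{lemma}

{\em Proof.} By conditioning on the random seed, assume that the player is deterministic. After $t$ rounds, let $W_i^t$ be the span of the forward queries and backward answers of link $i$, and let $Z_i^t:=O_iW_i^t$. These spaces have dimension at most $t$. The transcript determines them and the restriction of $O_i$ to $W_i^t$. Define
\[
a_i^t:=\|\Pi_{W_i^t}u_{i-1}\|^2,\qquad b_i^t:=\|\Pi_{Z_i^t}u_i\|^2,\qquad h:=\frac1{4(T+1)}.
\]
Let $\mathcal E_t$ be the event that $\min\{a_i^s,b_i^s\}\leq h$ for all $s\leq t$ and $i>s$. The event $\mathcal E_0$ always holds.

Put $\omega':=1-(1-\omega)^2\geq\omega$. Under $\PP_0$ and given the vectors $u_i$, the events $\mathcal A_i$ are independent and have a common probability $\pi$. Thus $d\PP/d\PP_0=\prod_i(1_{\mathcal A_i}/\pi)$. Lemma \ref{lemprob}(i) gives $\pi\geq(\omega')^{(P-1)/2}/(2P)$.

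{\em Step 1: one link.} Let $O$ be uniform among the orthogonal matrices with a given restriction to a subspace $W$ of dimension $k\leq T$. For unit vectors $u,u'$, let $a=\|\Pi_Wu\|^2$ and $b=\|\Pi_{OW}u'\|^2$. With $\zeta$ as in Lemma \ref{lemprob}(i) for $d=P-k$, the Cauchy--Schwarz inequality gives
\[
u'^\top Ou\leq\sqrt{ab}+\sqrt{(1-a)(1-b)}\,|\zeta|\leq\sqrt{1-(1-a)(1-\zeta^2)}.
\]
The last bound also holds with $b$ in place of $a$. So $u'^\top Ou\geq1-\omega$ forces $(1-\min\{a,b\})(1-\zeta^2)\leq\omega'$.

Suppose that $\min\{a,b\}\leq h$. Since $-\log(1-s)\leq(1+h)s$ on $[0,h]$, Lemma \ref{lemprob}(i) shows that, for every $\theta\in[0,1]$,
\begin{align}\label{link}
\pi^{-1}\Pr(u'^\top Ou\geq1-\omega)\leq C_1e^{\gamma(\theta a+(1-\theta)b)},\qquad C_1:=2P\omega^{-T/2},\quad\gamma:=\frac{(1+h)P}2.
\end{align}

{\em Step 2: the chain.} Let $0\leq t<j\leq T$. Let $V$ be a subspace of dimension at most $T$ that is determined by $u_0$ and the first $t$ rounds. With $C_2:=(2h)^{-3T/2}$, we claim that
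\begin{align}\label{claim}
\PP\big(\mathcal E_t\cap\{\|\Pi_Vu_j\|^2>h\}\big)\leq\delta_T:=(C_1C_2)^Te^{-h^2P/2}.
\end{align}
Write $W_i,Z_i,a_i,b_i$ for the values at time $\min\{t,i-1\}$. On $\mathcal E_t$, one has $\min\{a_i,b_i\}\leq h$ for every $i$. Put
\[
X_i:=\pi^{-1}1_{\mathcal A_i}1_{\{\min\{a_i,b_i\}\leq h\}}\exp\big(\tfrac12hP\|\Pi_Vu_i\|^21_{\{i=j\}}\big).
\]
By Markov's inequality, the left-hand side of (\ref{claim}) is at most $e^{-h^2P/2}\,\E_0\prod_iX_i$.

Let $\mathcal H_i$ be the $\sigma$-field generated by the following data:
\begin{itemize}
\item $u_0,\ldots,u_{i-1}$ and $O_1,\ldots,O_{i-1}$;
\item the first $\min\{t,i-1\}$ rounds;
\item if $i\leq t$, the answers of the links $i+1,\ldots,T$ in round $i$.
\end{itemize}
These $\sigma$-fields increase with $i$. The quantities $X_1,\ldots,X_{i-1}$, $a_i$, $W_i$, $Z_i$ and $W_{i+1}$ are $\mathcal H_i$-measurable, and $V$ is $\mathcal H_j$-measurable.

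Under $\PP_0$, the transcript depends only on $u_0$ and the matrices. Also, each query is determined by earlier answers, and so reveals only one more product with the queried matrix. Hence, given $\mathcal H_i$, the vector $u_i$ is uniform on the cube and independent of $O_i$, and $O_i$ is uniform subject to its known restriction to $W_i$.

Choose $\theta_i:=1-4ih$, so that $\theta_{T+1}=0$, and set $W_{T+1}:=\{0\}$ and $a_{T+1}:=0$. Integrating over $O_i$ by (\ref{link}), with $\theta=\theta_i$, gives
\[
\E_0\big[X_ie^{\gamma\theta_{i+1}a_{i+1}}\,\big|\,\mathcal H_i\big]\leq C_1e^{\gamma\theta_ia_i}\,\E_0\big[e^{Pu_i^\top S_iu_i/2}\,\big|\,\mathcal H_i\big],
\]
where
\[
S_i:=(1+h)\big[(1-\theta_i)\Pi_{Z_i}+\theta_{i+1}\Pi_{W_{i+1}}\big]+h\Pi_V1_{\{i=j\}}.
\]
This matrix is positive semidefinite and has rank at most $3T$. Its norm is at most $(1+h)(1-4h)+h\leq1-2h$. By Lemma \ref{lemprob}(ii), the last conditional expectation is at most $C_2$. Apply the resulting inequality for $i=T,T-1,\ldots,1$, and note that $a_1=0$. This gives $\E_0\prod_iX_i\leq(C_1C_2)^T$ and proves (\ref{claim}).

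{\em Step 3: the rounds.} Let $i>t+1$. If round $t+1$ is forward, then $W_i^{t+1}$ is known before its answers arrive, and (\ref{claim}) with $j=i-1$ controls $a_i^{t+1}$. If it is backward, then $Z_i^{t+1}$ is known in advance, and (\ref{claim}) with $j=i$ controls $b_i^{t+1}$. Hence $\PP(\mathcal E_t\setminus\mathcal E_{t+1})\leq2T\delta_T$.

Finally, apply (\ref{claim}) with $t=T-1$, $j=T$ and $V={\rm span}\{v\}$. As $h\leq1/4$, the probability in the lemma is at most $2T^2\delta_T$. This tends to zero, because $T\log(C_1C_2)=O(T^3)$ while $h^2P/2\geq T^4/128$. \done

The game is now embedded in problem (\ref{prob}). The three rescalings of $x$, $f$ and $g$ allow us to assume that
\[
\mu=1,\quad B=3,\quad\Lambda=1,\qquad\text{so that}\qquad L=Q,\quad\kappa=9/\chi^2,\quad\Delta=9/\Gamma.
\]
A problem with fewer than $m$ constraints is padded with the constant constraint $-\Delta\leq0$.

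{\em 1) A common chain.} This is a block version of the classical tridiagonal example \cite{nesterovbook}. It has two parameters $\sigma\in(0,1]$ and $K\geq(\chi/\sigma)^C$, to be chosen later. Put $s:=6/\chi\leq1$ and $\eta:=\sigma s^2$. Define $\vartheta>0$ by $2\cosh\vartheta=2+\eta$, so that $\sqrt\eta/2\leq\vartheta\leq\sqrt\eta\leq1$. Let $T+1:=\lfloor(\log K)/(4\vartheta)\rfloor$. If $C$ is large, then $T$ is large, $T\vartheta\geq1$, and
\begin{align}\label{Tsize}
\frac{\chi\log K}{48\sqrt\sigma}\leq T<T+1\leq\frac{\chi\log K}{12\sqrt\sigma}.
\end{align}
The numbers $\alpha_i:=\cosh((T+\frac12-i)\vartheta)$, $0\leq i\leq T$, satisfy $1\leq\alpha_i\leq\alpha_0\leq\min\{K^{1/4},e^{T+1}\}$ and
\begin{align}\label{cosh}
(2+\eta)\alpha_i=\alpha_{i-1}+\alpha_{i+1}\quad(0<i<T),\qquad(1+\eta)\alpha_T=\alpha_{T-1}.
\end{align}

Draw the $u_i$ and $O_i$ from $\PP$, and let $\xi_i:=\sqrt Pu_i\in\{\pm1\}^P$. For $y=(y_0,\ldots,y_T)$ with blocks in $\R^P$, define $(Gy)_i:=y_i-O_iy_{i-1}$ for $1\leq i\leq T$. Then $\|G\|\leq2$. Introduce the block vectors
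\[
a:=(\alpha_i{\bf 1}_P)_{i=0}^T,\qquad\zeta:=(\alpha_i\xi_i)_{i=0}^T,\qquad b:=\big(((1+\eta)\alpha_0-\alpha_1)\xi_0,0,\ldots,0\big),\qquad\bar y:=2a/s.
\]
By (\ref{cosh}), the residual $r:=b-(G^\top G+\eta I)\zeta$ has blocks
\[
r_i=\alpha_{i-1}(O_i\xi_{i-1}-\xi_i)+\alpha_{i+1}(O_{i+1}^\top\xi_{i+1}-\xi_i).
\]
Here the first term is absent for $i=0$ and the second for $i=T$. For large $T$, it follows that
\begin{align}\label{res}
\|r\|\leq2e^{T+1}\sqrt{2\omega P(T+1)}\leq\frac1{2T^2}\leq\frac\eta2.
\end{align}

{\em 2) The active set is hard to find.} Take $\sigma:=18/\Gamma\leq1/4$ and $K\leq m$. In the variables $x=(p,w,v)$, consider
\begin{align}\label{hard}
\min~&\tfrac12\|x\|^2+(1-2\sigma)a^\top v+\bar y^\top(G^\top p+sw)\nonumber\\
\text{s.t.}~&b/s-G^\top p-sw\leq0,\qquad w-v\leq0,\qquad-w-v\leq0.
\end{align}
Denote the three groups of multipliers by $\bar y+y$, $\lambda^+$ and $\lambda^-$. Stationarity reads
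\[
p=Gy,\qquad w+\lambda^+-\lambda^-=sy,\qquad\lambda^++\lambda^-=v+(1-2\sigma)a.
\]
Let $e:=(2G^\top G+s^2I)^{-1}r$, so that $\|e\|\leq\sigma/2$ by (\ref{res}). Set
\[
w^*:=\sigma\zeta+e,\qquad v^*:=|w^*|,\qquad y:=(\zeta+2e)/s,\qquad p^*:=Gy.
\]
Block $i$ of $w^*$ has the sign pattern $\xi_i$, and its entries have modulus in $[\sigma\alpha_i/2,3\sigma\alpha_i/2]$. In each pair of constraints $\pm w_{ik}-v_{ik}\leq0$, the one with sign $\xi_{ik}$ is active. Give it the multiplier $|w^*_{ik}|+(1-2\sigma)\alpha_i\in[\alpha_i/2,\alpha_i]$. The other has slack at least $\sigma\alpha_i$ and is given the multiplier zero.

Then $\lambda^+-\lambda^-=w^*+(1-2\sigma)\zeta$, so stationarity holds. The first group is active, because
\[
s(G^\top p^*+sw^*)=(G^\top G+\eta I)\zeta+(2G^\top G+s^2I)e=b.
\]
Its multipliers in block $i$ lie in $[3\alpha_i/(4s),4\alpha_i/s]$. Hence this is a KKT point.

The constraint matrix $A$ satisfies $\|A\|^2\leq(4+s^2)+2\leq B^2$. Let $\Xi$ be the diagonal matrix of all the signs $\xi_{ik}$. Keeping only the $w$ and $v$ components gives, for any $(y',\lambda')$,
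\[
\|A_\I^\top(y',\lambda')\|^2\geq\|\Xi\lambda'-sy'\|^2+\|\lambda'\|^2\geq\tfrac13\big(s^2\|y'\|^2+\|\lambda'\|^2\big)\geq\kappa\|(y',\lambda')\|^2.
\]

Now apply Lemma \ref{lemsplit}. In block $i$, use the integer $\lceil4\alpha_i/s\rceil$ for each constraint of the first group, and $\lceil\alpha_i\rceil$ for the others. All active multipliers then lie in $[1/8,1]$, and all inactive slacks are at least $\sigma/2=\Delta$. The bounds $B$ and $\kappa$ are preserved because $\kappa\leq1\leq B^2$. By (\ref{Tsize}), for large $C$ the number of constraints is at most
\[
(T+1)P(25/s^2+8)\alpha_0^2\leq(T+1)^7\chi^2\sqrt K\leq K\leq m.
\]
The split problem therefore satisfies Assumptions \ref{as1}--\ref{as3}.

A player in the game can simulate its oracle. The vector $b$ depends only on $u_0$, while $a$, $\bar y$ and the splitting are deterministic. One initial forward round gives $G\bar y$, and hence the objective. Each call then needs two products with $G^\top$ and one with $G$, which take three rounds. So Lemma \ref{lemhide} applies to every method with at most $(T-2)/3$ calls.

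The active set determines $\xi_T$. Such a method thus outputs $\I$ with probability at most $1/4$ on average over $\PP$, and therefore also on some fixed problem. Taking $K=m$ in (\ref{Tsize}) proves part (i).

{\em 3) The first term in (ii).} Use the same problem with $K=\min\{m,1/\varepsilon\}$. Let $\hat w_T$ be the last $w$-block of the output $\hat x$ of a method with at most $(T-2)/3$ calls. With probability at least $3/4$, one has $|\hat w_T^\top u_T|\leq\|\hat w_T\|/2$. On this event,
\[
\|\hat x-x^*\|\geq\|\hat w_T-\sigma\alpha_T\xi_T\|-\frac\sigma2\geq\frac{\sqrt3}2\sigma\sqrt P-\frac\sigma2\geq\frac{\sigma\sqrt P}2.
\]
Splitting preserves $\|x^*\|$ and $\|\lambda^*\|$, so $d_0=O(\alpha_0\sqrt{(T+1)P}/s)$. Consequently,
\begin{align}\label{ratio}
\frac{\|\hat x-x^*\|}{d_0}=\Omega\Big(\frac{\sigma s}{K^{1/4}\sqrt{T+1}}\Big).
\end{align}
By (\ref{Tsize}) and $K\geq(\chi/\sigma)^C$, this ratio exceeds $1/K\geq\varepsilon$ when $C$ is large. Hence $\Omega(\chi\sqrt\Gamma\log\min\{m,1/\varepsilon\})$ calls are needed.

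{\em 4) The second term in (ii).} Take instead $\sigma:=1/Q$ and $K:=1/\varepsilon$, and consider
\[
\min_{p,w}~\tfrac12\|p\|^2+\tfrac Q2\|w\|^2+\bar y^\top(G^\top p+sw)\quad\text{s.t.}\quad b/s-G^\top p-sw\leq0.
\]
Define $y$ by $sy=\zeta+(G^\top G+\eta I)^{-1}r$. The last term has norm at most $1/2$ by (\ref{res}). All constraints are active at $p^*=Gy$, $w^*=\sigma sy$. Stationarity holds there with the multiplier $\bar y+y$, whose entries lie in $(0,4\alpha_0/s]$.

The Gram matrix $G^\top G+s^2I$ has its eigenvalues in $[\kappa,B^2]$. There are at most $(T+1)^7\leq m$ constraints, by (\ref{Tsize}) and the hypothesis on $m$. Again $\|w^*-\sigma\zeta\|\leq\sigma/2$, so the simulation and the estimate (\ref{ratio}) apply unchanged.

Multiplying $b$ and $\bar y$ by $s/(4\alpha_0)$ multiplies the KKT point by the same factor. This puts $\lambda^*$ in $Y$ and does not affect relative errors. Hence $\Omega(\chi\sqrt Q\log(1/\varepsilon))$ calls are needed. The larger of the two lower bounds is at least half their sum, which proves part (ii). \done

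\section{Example}\label{sec4}
The slow phase can be computed exactly in a scalar problem, adapted from the continuous-time example of \cite{tang}:
\[
\min_{x\in\R}~\tfrac12(x-\Lambda)^2\quad\text{s.t.}\quad x\leq0,\qquad x-\Delta\leq0.
\]
Here $x^*=0$ and $\lambda^*=(\Lambda,0)$. With $Y=[0,\Lambda]^2$, one has $Q=1$, $\chi=\nu=\sqrt2$ and $\Gamma=2\Lambda/\Delta$.

Fix $0<\alpha\leq\rho$, and let $\Lambda\geq(1+\rho)\Delta$. Substitution in (\ref{augpdg}) shows that
\[
x_k=\frac\Delta2,\qquad\lambda_k=\Big(\frac{k\alpha\Delta}2,\ \Lambda-\frac\Delta2-\frac{k\alpha\Delta}2\Big),\qquad0\leq k\leq\frac{\Lambda}{\alpha\Delta},
\]
is a trajectory of Aug-PDG. The primal iterate stands still for $\lfloor\Gamma/(2\alpha)\rfloor$ iterations, while weight moves from the inactive constraint to the active one. From the same initial point, Theorem \ref{thm1} gives relative accuracy $\varepsilon$ in $O(\sqrt\Gamma+\log(1/\varepsilon))$ calls.

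With only two constraints, one could also read off both gradients and solve the problem directly. More generally, a small $m$ permits faster methods \cite{xu}. Theorem \ref{thm2} shows that such shortcuts disappear once $m$ exceeds a fixed power of $\chi\Gamma$.

\section{Conclusion}\label{sec5}
For problems with many constraints and at high accuracy, the first-order complexity of (\ref{prob}) under LICQ and quadratic gradient growth is given by (\ref{main}). In the worst case, every first-order method passes through a slow phase of the kind reported for Aug-PDG. The restarted scheme (\ref{alg})--(\ref{restart}) is optimal in both phases up to absolute constants, which have not been optimized. The result is sharp in terms of the largest entry of the multiplier. The sharp dependence on the slack when only the Euclidean norm of the multiplier is prescribed remains open.

\begin{thebibliography}{99}
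\bibitem{xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
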